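# Counting Reductions with Stars and Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laakkonen, Meichanetzidis and van de Wetering used the ZH-calculus to prove that #2SAT is #P-complete, and complete for counting modulo any fixed $M\ge 2$. For exact counting and for $M=2$, they showed by a chain of five reductions that this remains true for formulae that are simultaneously monotone, bipartite, planar and of degree at most three. We give shorter proofs of both statements. The first needs one substitution, with no negative weights. The second needs two gadgets: a star, which removes crossings and odd cycles, and a path, which removes high degrees and signs. This proof also covers every fixed modulus $M\ge2$. The only result we assume is the counting form of the Cook–Levin theorem.

&nbsp;

Counting the solutions of a formula can be hard even when finding one is easy. The standard example is #2SAT, which Valiant [15] proved #P-complete by way of the permanent. Its restricted versions are convenient starting points for other hardness proofs, and have been studied using interpolation [13, 17] and, in the modular setting, holographic reductions [16] and cancellation gadgets [6].

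Several direct proofs are now available. Laakkonen, Meichanetzidis and van de Wetering [8] turn each clause into a variable of weight $-1$, and simulate that weight modulo a suitable integer. Bannach *et al.* [1, 2] also begin with signs, but track their parity inside the formula and subtract the answers to two queries. This has the advantage of producing instances of linear size, which we do not attempt.

Here we simplify the main result of [8], both in its basic form [8, Theorem 2] and in its most restricted form [8, Theorem 7]. For exact counting, the basic reduction fits on one line. If $\phi$ is a CNF formula with $n$ variables and the $y_{C,t}$ are fresh variables, then

$$\#(\phi)\;=\;\#\Big(\bigwedge_{C\in\phi}\ \bigwedge_{\ell\in C}\ \bigwedge_{t=0}^{n}\,(\lnot \ell\lor\lnot y_{C,t})\Big)\ \bmod 2^{n+1}. \tag{1}$$

This is a pared-down use of a cancellation idea of Faben [6].

The larger gain is in the restricted form. In [8], each of five restrictions has its own reduction, and the exact count passes through four successive moduli. We instead make the instance planar and bipartite *while it still carries signs*. At that stage a crossing can be removed by the distributive law. A single modular step then removes the signs and lowers the degrees together.

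Section 1 fixes notation and encodes #SAT as a signed count of independent sets. Section 2 contains the two proofs, which are independent of each other, and Section 3 concludes. We do not treat the separate results of [8] on decision problems, ZH-diagram evaluation, matchings or the permanent.

## 1 Preliminaries

### 1.1 Counting reductions

A function is in #P if it counts the accepting paths of a polynomial-time nondeterministic Turing machine. The class $\#_M\mathrm P$ consists of these functions reduced modulo $M$. As in [8], completeness refers to polynomial-time Turing reductions. All our reductions make one query.

A CNF formula $\phi$ is a conjunction of clauses over a given list of $n\ge1$ variables, and $\#(\phi)$ is its number of satisfying assignments. The problems #SAT and $\#_M$SAT ask for $\#(\phi)$ and $\#(\phi)\bmod M$. We write $k$SAT when clauses have at most $k$ literals, and use the prefixes of [8]:

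- **MON:** all literals have the same sign.
- **BI:** the *primal graph*, which joins variables that share a clause, is bipartite.
- **PL:** the *incidence graph*, which joins each clause to its variables, is planar.
- **3DEG:** no variable occurs in more than three clauses.

We use the Cook–Levin theorem in the following form [4, 14]: for every $f\in\#\mathrm P$ there is a polynomial-time map from inputs $w$ to CNF formulae $\phi_w$ with $f(w)=\#(\phi_w)$. All the restricted problems belong to #P or $\#_M\mathrm P$, by guessing an assignment. To prove them complete, it therefore suffices to reduce from #SAT or $\#_M$SAT.

### 1.2 Independent sets

For a finite simple graph $G$, let $i(G)$ be the number of independent sets, including the empty set, and let

$$a(G)=\sum_{I\text{ independent in }G}(-1)^{|I|}.$$

The monotone formula

$$\psi_G=\bigwedge_{uv\in E(G)}(\lnot u\lor\lnot v)$$

over the variables $V(G)$ has $i(G)$ solutions. Its primal graph is $G$, and its incidence graph is a subdivision of $G$. So if $G$ is planar and bipartite with maximum degree at most three, then $\psi_G$ is an instance of MON-BI-PL-3DEG-2SAT.

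### 1.3 #SAT instances as graphs

In the signed count, a vertex behaves like a clause on its neighbours. Let $I$ and $L$ be disjoint independent sets of a graph. Then

$$\sum_{\substack{J\subseteq L\\ I\cup J\text{ independent}}}(-1)^{|J|}=\begin{cases}1&\text{if every vertex of }L\text{ has a neighbour in }I,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Indeed, $J$ ranges over all subsets of the vertices of $L$ with no neighbour in $I$, and a nonempty set has equally many even and odd subsets.

The next lemma is due to Roune and Sáenz-de-Cabezón [11, proof of Theorem 1]. Faben [6, Theorem 3.5] had used the same graph modulo two.

**Lemma 1.** Let $\phi$ be a CNF formula with $n$ variables. Form a graph $G_\phi$ with a triangle $\{x,\lnot x,d_x\}$ for each variable $x$, and a vertex for each clause, adjacent to the literals of that clause. Then $a(G_\phi)=(-1)^n\,\#(\phi)$.

*Proof.* Let $L$ consist of the clause vertices and the vertices $d_x$, and apply (2) to each independent set $I$ of literals. The sets $I$ that survive contain exactly one literal of each variable and at least one literal of each clause. These are the satisfying assignments, and each has size $n$. ∎

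## 2 Reductions from #SAT

We treat #2SAT first, and then impose all four further restrictions. Table 1 compares the two routes to the restricted problem.

| *Requirement* | *In* [8] | *Here* |
|---|---|---|
| Clauses of size two | Signed variables, simulated modulo $2^r+1$ | Lemma 1, keeping the signs |
| Monotone | A negation gadget modulo $2^r$ | No further step |
| Planar | A swap from XORs, XORs from NANDs, NANDs from clauses | A star with four leaves |
| Bipartite | A clause gadget modulo $2^r+1$ | A star with two leaves |
| Degree three | Fibonacci paths and a scalar correction | Fibonacci paths, which also remove the signs |

**Table 1.** The steps from #SAT to #MON-BI-PL-3DEG-2SAT. In the right-hand column, only the last step uses modular arithmetic.

### 2.1 #SAT → #2SAT

The reduction in [8] gives a violated clause the weight $1+(-1)$, and then builds $-1$ with one of two gadgets, depending on the modulus. It is quicker to give a violated clause the weight $M$ directly. Faben [6, Lemma 3.4 and Theorem 3.6] uses this principle for fixed moduli, and indicates cliques as gadgets. A weight $2^r$ plays a similar role for negations in [8, Lemma 5]. The version below needs no variable gadgets and also gives exact counting.

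**Lemma 2.** Given a CNF formula $\phi$ and a graph $H$ with $i(H)=M$, one can construct in polynomial time a 2-CNF formula $\psi$ with $\#(\psi)\equiv\#(\phi)\pmod M$.

*Proof.* Keep the variables of $\phi$. For each clause $C$, take fresh variables $y_{C,v}$ for $v\in V(H)$, and replace $C$ by the clauses

$$\lnot\ell\lor\lnot y_{C,v}\quad(\ell\in C,\ v\in V(H)),\qquad\qquad \lnot y_{C,v}\lor\lnot y_{C,w}\quad(vw\in E(H)).$$

Fix an assignment to the original variables. If it satisfies $C$, then all the $y_{C,v}$ must be false. Otherwise they may describe any of the $M$ independent sets of $H$. An assignment that violates $u$ clauses thus extends to exactly $M^u$ solutions of $\psi$. This number is $1$ if $u=0$, and a multiple of $M$ otherwise. ∎

**Theorem 1.**

1. For every fixed $M\ge2$, the problem $\#_M$2SAT is $\#_M\mathrm P$-complete.
2. The problem #2SAT is #P-complete.

*Proof.*

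1. Apply Lemma 2 with the complete graph on $M-1$ vertices.
2. Apply Lemma 2 with $n+1$ isolated vertices. Then $M=2^{n+1}>\#(\phi)$, so $\#(\phi)=\#(\psi)\bmod M$. This is equation (1). ∎

### 2.2 #SAT → signed planar bipartite graphs

Planarity is usually obtained by building a crossover out of Boolean constraints, as in [9] and [8, Lemma 1]. For the signed count there is a more direct rewrite.

Such rewrites have been studied in topology, since $-a(G)$ is the reduced Euler characteristic of the independence complex of $G$. Part (a) below is the numerical form of a theorem of Csorba [5, Theorem 11]. Part (b) was suggested by Okura's grid replacements [10] (see also [7, Theorem 5.1]), and both parts can be viewed as instances of Barmak's suspension theorem [3, Theorem 3.6]. Removing crossings up to suspension goes back to Skwarski [12], whose gadget we have not been able to compare with ours. The proof uses none of these results.

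**Lemma 3.** Each of the following rewrites multiplies $a(G)$ by $-1$.

- **(a)** Replace an edge by a path with three new internal vertices.
- **(b)** Delete two vertex-disjoint edges $p_1p_3$ and $p_2p_4$. Add new vertices $c,l_1,\dots,l_4$, and join each $l_j$ to $c$, $p_j$ and $p_{j+1}$, where $p_5=p_1$.

```
   p1     p2            p1 --- l1 --- p2
     \   /              |      |      |
       X        ==>     l4 --- c ---- l2
     /   \              |      |      |
   p4     p3            p4 --- l3 --- p3
```

*Proof.* Both rewrites delete a set $D$ of edges and add a star whose centre $c$ has no old neighbours. In (a), the centre is the middle vertex of the path.

Fix an independent set $I$ of $G-D$, and sum $(-1)^{|J|}$ over the subsets $J$ of the star for which $I\cup J$ is independent in the new graph. The only such set containing $c$ is $\{c\}$, which contributes $-1$. By (2), the others together contribute $1$ if every leaf has a neighbour in $I$, and $0$ otherwise.

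Every leaf has a neighbour in $I$ exactly when $I$ contains both ends of a deleted edge. For (a) this is immediate. For (b), reading $p_j$ as "$p_j\in I$", it is the distributive law:

$$(p_1\lor p_2)\land(p_2\lor p_3)\land(p_3\lor p_4)\land(p_4\lor p_1)=(p_1\land p_3)\lor(p_2\land p_4).$$

Hence the sum over $J$ is $-1$ if $I$ is independent in $G$, and $0$ if it is not. Multiplying by $(-1)^{|I|}$ and summing over $I$ gives $-a(G)$. ∎

**Lemma 4.** Given a CNF formula $\phi$, one can construct in polynomial time a bipartite graph $G$, with a planar embedding, such that $a(G)=\#(\phi)$.

*Proof.* Draw $G_\phi$ with polynomially many crossings, each involving just two edges. For example, put the vertices in a row, fan the ends of the edges out to distinct points just above it, and draw each edge as a ⊓-shaped arc of its own height.

Close to each crossing, use (a) to put three new vertices on each of the four arcs leaving it. The crossing now consists of two short vertex-disjoint edges in a disc of their own. Apply (b) inside each disc, as pictured, to obtain a plane graph. Then apply (a) once to every edge. This multiplies all cycle lengths by four, so the result is bipartite.

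By Lemmas 1 and 3, the signed count is now $(-1)^{n+t}\#(\phi)$, where $t$ is the number of rewrites performed. If $n+t$ is odd, add an isolated edge, which multiplies the signed count by $1-2=-1$. ∎

### 2.3 #SAT → #MON-BI-PL-3DEG-2SAT

Xia and Zhao [17] proved by interpolation that exact counting is hard even on 3-regular planar bipartite graphs. For maximum degree three, [8, Appendix B] avoids interpolation by observing that a long path acts as an equality constraint modulo a Fibonacci number. We borrow this observation. Pendant paths are also a familiar way to change vertex weights [13], and here a path three edges shorter than the equality path gives exactly the weight $-1$. One path per vertex therefore does both jobs.

Index the rows and columns of

$$T=\begin{pmatrix}1&1\\1&0\end{pmatrix}$$

by $\{0,1\}$. For $s\colon V(G)\to\{0,1\}$, the product $\prod_{uv\in E(G)}T_{s(u),s(v)}$ is $1$ if $s$ describes an independent set, and $0$ otherwise.

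**Lemma 5.** Let $r\ge4$ be even, and suppose that $T^r\equiv\mathrm{Id}\pmod M$. Given a plane bipartite graph $G$, one can construct, in time polynomial in $r$ and the size of $G$, a planar bipartite graph $G'$ of maximum degree at most three with $i(G')\equiv a(G)\pmod M$.

*Proof.* Replace each vertex $v$, of degree $d$, by a path $v_0,v_1,\dots,v_{dr+r-3}$. Reattach its edges, in their cyclic order, one at each of $v_r,v_{2r},\dots,v_{dr}$. For $d=3$ this looks as follows, with path lengths marked underneath:

```
              |         |         |
    o ~~~~~~~ o ~~~~~~~ o ~~~~~~~ o ~~~~~~~ o
         r         r         r       r - 3
```

The resulting graph $G'$ is planar and has maximum degree at most three. Give $v_j$ the colour of $v$ when $j$ is even, and the other colour when $j$ is odd. Since $r$ is even, this is a proper 2-colouring.

To compute $i(G')$, fix values $s_0,\dots,s_d$ at $v_0,v_r,\dots,v_{dr}$, and sum over the other vertices of the path. The edges of the path contribute

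$$(T^r)_{s_0,s_1}\cdots(T^r)_{s_{d-1},s_d}\cdot\Big(T^{r-3}\tbinom11\Big)_{s_d}. \tag{3}$$

Since $T^3=\left(\begin{smallmatrix}3&2\\2&1\end{smallmatrix}\right)$ sends $\binom{1}{-1}$ to $\binom11$, we have

$$T^{r-3}\binom11=T^r\binom1{-1}\equiv\binom1{-1}\pmod M.$$

So modulo $M$, the factor (3) vanishes unless all the $s_j$ have a common value $s(v)$, and in that case it equals $(-1)^{s(v)}$. The remaining edges are those of $G$, and therefore

$$i(G')\equiv\sum_{s\colon V(G)\to\{0,1\}}\ \prod_{v\in V(G)}(-1)^{s(v)}\prod_{uv\in E(G)}T_{s(u),s(v)}=a(G)\pmod M.\qquad∎$$

**Theorem 2.**

1. For every fixed $M\ge2$, the problem $\#_M$MON-BI-PL-3DEG-2SAT is $\#_M\mathrm P$-complete.
2. The problem #MON-BI-PL-3DEG-2SAT is #P-complete.

*Proof.* Let $\phi$ have $n$ variables. For any $M$ and $r$ as in Lemma 5, Lemmas 4 and 5 give an instance $\psi_{G'}$ of the restricted problem with $\#(\psi_{G'})\equiv\#(\phi)\pmod M$. It remains to choose the parameters.

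1. Since $\det T=-1$, the matrix $T$ belongs to the finite group $\mathrm{GL}_2(\mathbb Z/M\mathbb Z)$. Take $r$ to be four times its order, which is a constant.

2. Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers, and take $j=2n+2$, $M=F_j$ and $r=2j$. From $T^2=T+\mathrm{Id}$ we get, by induction,
$$T^j=F_j\,T+F_{j-1}\,\mathrm{Id}\equiv F_{j-1}\,\mathrm{Id}\pmod M.$$
Taking determinants gives $F_{j-1}^2\equiv(-1)^j=1$, so $T^r\equiv\mathrm{Id}$. Also $M>2^n$, because $F_4=3$ and $F_{t+2}\ge2F_t$ for all $t$. Hence $\#(\phi)=\#(\psi_{G'})\bmod M$. Since $r=O(n)$, the reduction takes polynomial time. ∎

**Corollary 1.** Both parts of Theorem 2 hold for any subset of the prefixes MON, BI, PL and 3DEG, and with 2SAT replaced by SAT or by $k$SAT for any $k\ge2$.

*Proof.* Each of these classes of formulae contains the class in Theorem 2. ∎

This recovers the counting statements of Theorems 1, 2, 3, 6 and 7 and Corollaries 1 and 2 of [8], the modulus $1$ being trivial. In that paper, the modular result is proved for powers of two in the monotone case, and for $M=2$ when all the restrictions are combined.

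## 3 Conclusion

We have proved the completeness of #2SAT by one substitution, and that of its monotone, bipartite, planar, degree-three restriction with a star and a path. Both proofs apply to exact counting and to every fixed modulus $M\ge2$. Most of the ingredients have precedents, and the saving comes from the order in which they are used. While signs are present, crossings and odd cycles disappear by the same identity, and the paths that lower the degrees can then remove the signs as well.

Our graphs have vertices of degree one and two, so the argument does not recover the 3-regular theorem of Xia and Zhao [17]. It would be interesting to find an equally short proof of that result.

## References

[1] M. Bannach, E. D. Demaine, T. Gomez & M. Hecher (2025): *#P is Sandwiched by One and Two #2DNF Calls: Is Subtraction Stronger Than We Thought?* LICS 2025.

[2] M. Bannach, E. D. Demaine, T. Gomez & M. Hecher (2026): *A Novel Reduction from #SAT to #2SAT Based on Symmetry: Simply Drop the Large Clauses.* SOSA 2026, pp. 254–265.

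[3] J. A. Barmak (2013): *Star clusters in independence complexes of graphs.* Advances in Mathematics 241. arXiv:1007.0418.

[4] S. A. Cook (1971): *The complexity of theorem-proving procedures.* STOC 1971, pp. 151–158.

[5] P. Csorba (2009): *Subdivision yields Alexander duality on independence complexes.* Electronic Journal of Combinatorics 16(2), R11.

[6] J. Faben (2008): *The complexity of counting solutions to Generalised Satisfiability Problems modulo k.* arXiv:0809.1836.

[7] S. Goyal, S. Shukla & A. Singh (2019): *Homotopy Type of Independence Complexes of Certain Families of Graphs.* arXiv:1905.06926.

[8] T. Laakkonen, K. Meichanetzidis & J. van de Wetering (2023): *Picturing Counting Reductions with the ZH-Calculus.* QPL 2023. arXiv:2304.02524.

[9] D. Lichtenstein (1982): *Planar formulae and their uses.* SIAM Journal on Computing 11(2), pp. 329–343.

[10] K. Okura (2019): *Simple homotopy types of independence complexes of graphs involving grid graphs.* arXiv:1908.09356.

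[11] B. H. Roune & E. Sáenz-de-Cabezón (2013): *Complexity and algorithms for Euler characteristic of simplicial complexes.* Journal of Symbolic Computation 50. arXiv:1112.4523.

[12] M. Skwarski (2010): *Operacje grafowe i topologia kompleksów zbiorów niezależnych.* Master's thesis, University of Warsaw.

[13] S. Vadhan (2001): *The complexity of counting in sparse, regular, and planar graphs.* SIAM Journal on Computing 31(2), pp. 398–427.

[14] L. G. Valiant (1979): *The complexity of computing the permanent.* Theoretical Computer Science 8, pp. 189–201.

[15] L. G. Valiant (1979): *The complexity of enumeration and reliability problems.* SIAM Journal on Computing 8(3), pp. 410–421.

[16] L. G. Valiant (2006): *Accidental algorithms.* FOCS 2006, pp. 509–517.

[17] M. Xia & W. Zhao (2006): *#3-Regular Bipartite Planar Vertex Cover is #P-Complete.* TAMC 2006, doi:10.1007/11750321_34.
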